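\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\DR}{\mathrm{DepRound}}

\begin{document}
\title{Minimax Tracking Regret with Multiple Plays Is Governed by the Shortfall of the Comparator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner selects $m$ of $K$ arms in each of $T$ rounds, observes their gains, and competes with a sequence of $m$-sets that has $S$ segments. The known regret rate is $\tilde O(\sqrt{mSKT})$. We determine when the factor $\sqrt m$ is needed. Let $E\le mT$ be the total gain by which the comparator falls short of the best $m$ arms of every round. For $2\le m\le K/2$ and all $S$, $T$ and $E$, the minimax expected regret against an oblivious adversary is $\min\{mT,\sqrt{SK(T+E)}+SK\}$, up to logarithmic factors. A single algorithm attains this rate without knowing $E$. The tracking problem as posed by Vural, Gokcesu, Gokcesu and Kozat is the case $E=0$, where the rate they describe as minimax optimal is therefore too large by $\sqrt m$. For that case, a second algorithm gives a high-probability bound and identifies the exact order $\sqrt{S(K-m)T}$ in long games, for every $2\le m<K$.
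\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
In the multi-armed bandit problem with multiple plays (MAB-MP), a learner repeatedly chooses $m$ of $K$ arms, collects the sum of their gains, and sees the gain of each chosen arm. No statistical model is assumed. Since the good arms may change, the learner is compared with a strategy that is constant on each of $S$ segments and may replace all of its arms between segments.

Vural et al.\ \cite{vural} take as the comparator the strategy that plays the best $m$ arms \emph{in every round}, and let $S$ be its number of segments. Their algorithm \textit{Exp3.MSP} has regret $\tilde O(\sqrt{mSKT})$. They argue that this is minimax optimal by applying the static lower bound $\Omega(\sqrt{mKT})$ to each segment. On the instances behind that lower bound, however, the best set of the round changes far more than $S$ times. The argument gives optimality against arbitrary comparators with $S$ segments, and it leaves the stated problem open.

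We solve both problems, and those in between, with one bound. The relevant parameter is the \emph{shortfall} $E$ of the comparator, that is, its own regret against the best set of every round. The minimax regret is $\tilde\Theta(\sqrt{SK(T+E)}+SK)$ whenever this is below the trivial bound $mT$. The number of plays enters only through the constraint $E\le mT$. In particular, as long as $E=O(T)$, tracking $m$ arms costs no more than tracking one, up to logarithms and the term $SK$.

\subsection{Prior Art and Comparison}
For $m=1$, \textit{Exp3.S} has switching regret $\tilde O(\sqrt{SKT})$ \cite{auer}, and Zhang \cite{zhang} recently obtained this rate against oblivious adversaries without knowing $S$. For multiple plays and a fixed comparator, the rate $\sqrt{mKT}$ is attained up to logarithms in \cite{uchiya,kale} and up to constants in \cite{abl,zimmert,chen}. A matching lower bound appears in \cite{toprank}. All of these multiple-play bounds, like that of \cite{vural}, retain the factor $\sqrt m$ when $E=0$.

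The closest data-dependent results are small-loss bounds \cite{neu,weiluo,lykouris}. For a fixed comparator with total loss $L^*$, Wei and Luo \cite{weiluo} obtain $\tilde O(\sqrt{KL^*}+K)$. One always has $E\le L^*$, and $L^*$ can be of order $mT$ while $E=0$. Gerchinovitz and Lattimore \cite{gl} showed that, with one play, an arm that is optimal in every round does not improve the worst-case regret. We find that their obstruction accounts for the term $\sqrt{SKT}$ and does not grow with $m$.

Several of our tools have precedents. The logarithmic barrier was used for semi-bandits in \cite{weiluo}, and the entropy of the complementary probabilities in \cite{zimmert}. Thune and Seldin \cite{thune} estimate differences between arms by means of a free extra observation, whereas our reference arm has to be one of the $m$ plays. Restarting learners at geometric scales is familiar from \cite{daniely,master}, and our mixture weights follow the Prod rule \cite{cms,daniely}. Separating training rounds from test rounds, and paying for restarts out of observed improvement, also occur in \cite{zhang}. The main new device is an auditor that searches random lists of arms. It detects an outdated learner at a cost that depends only logarithmically on the number of arms that have changed.

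\subsection{Contributions}
\begin{itemize}
\item We give an algorithm, \textit{Ref.MS}, with expected regret $\tilde O(\sqrt{SK(T+E)}+SK)$ against every strategy with $S$ segments. It is not told $E$ (Theorem~\ref{thm:main}).
\item We prove a lower bound that matches up to logarithms for all $S$, $T$, $E$ and $2\le m\le K/2$ (Theorem~\ref{thm:lower}).
\item For the problem posed in \cite{vural}, we give a high-probability algorithm, \textit{Swap.MSP}, whose leading term is $\sqrt{(S+\ln(1/\delta))(K-m)T}$. This determines the minimax regret of long games up to constants (Theorem~\ref{thm:swap}).
\end{itemize}

\subsection{Organization of the Paper}
Section~\ref{sec:prob} fixes the model. Section~\ref{sec:base} treats fixed comparators, and Section~\ref{sec:switch} builds on it to prove the main result. Section~\ref{sec:zero} sharpens the case $E=0$, and Section~\ref{sec:conc} concludes. The upper bounds are proved in the appendices.

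\section{Problem Description}\label{sec:prob}
Throughout, $2\le m<K$, $1\le S\le T$ and $L=\lceil\log_2(4KT)\rceil\ge4$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and a tilde hides powers of $L$. We write $\one_A$ for the indicator vector of $A\subseteq[K]$ and $\Ex_t$ for expectation given the history before round $t$. Let
\[
\cP=\Big\{p\in[0,1]^K:\sum_ip_i=m\Big\},\qquad p^\circ=(m/K,\dots,m/K).
\]

The gain vectors $x_1,\dots,x_T\in[0,1]^K$ are fixed before the game. In round $t$ the learner plays an $m$-set $U_t$ and observes $x_{t,i}$ for $i\in U_t$. The shortfall of $p\in\cP$ in round $t$ is
\[
\rho_t(p)=\max_{u\in\cP}\ip{u-p}{x_t}\in[0,m].
\]
A strategy is a sequence of $m$-sets $M_1,\dots,M_T$, and its segments are the maximal intervals on which it is constant. Its shortfall, and the regret against it, are
\[
E=\sum_{t=1}^T\rho_t(\one_{M_t}),\qquad R(T)=\sum_{t=1}^T\ip{\one_{M_t}-\one_{U_t}}{x_t}.
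\]
Let $\mathcal R^*(S,E)$ be the minimax value of $\Ex R(T)$ over gain sequences and strategies with at most $S$ segments and shortfall at most $E$. The usual switching regret is $\mathcal R^*(S,mT)$, and the setting of \cite{vural} corresponds to $\mathcal R^*(S,0)$.

We use two formulas for the shortfall, omitting $t$. If $\theta^*$ is the $m$th largest gain, then $\max_{u\in\cP}\sum_iu_i(x_i-\theta^*)=\sum_i(x_i-\theta^*)^+$. Hence
\begin{equation}\label{eq:rho1}
\rho(p)=\sum_i\big[(1-p_i)(x_i-\theta^*)^++p_i(\theta^*-x_i)^+\big].
\end{equation}
The best gain also equals $\int_0^1\min\{m,|\{i:x_i\ge\theta\}|\}\,d\theta$. Hence
\begin{equation}\label{eq:rho2}
\rho(p)=\int_0^1\min\{a(\theta),h(\theta)\}\,d\theta,\qquad
a(\theta)=\sum_{i:x_i<\theta}p_i,\quad h(\theta)=\sum_{i:x_i\ge\theta}(1-p_i).
\end{equation}

Sets are sampled by dependent rounding \cite{gandhi}. For $p\in\cP$, $\DR(p)$ returns an $m$-set $U$ with $\Pr[i\in U]=p_i$ and $\Pr[i,l\in U]\le p_ip_l$ for all $i\ne l$.

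\section{MAB-MP with a Reference Arm}\label{sec:base}
Importance weighting has a large variance even when all arms pay the same amount. To avoid this, we force a random reference arm into the played set and estimate the other gains relative to it. The marginals can be preserved while doing so, provided that $p$ is not nearly integral. If $p$ is nearly integral, plain importance weighting is already adequate.

Let $\xi=1/K$, and let $D$ be the Bregman divergence of
\[
\Phi(p)=\sum_i\big[-\ln p_i+(1+\xi-p_i)\ln(1+\xi-p_i)\big].
\]
One step of the learner \textit{Ref.M} is shown in Algorithm~\ref{alg:base}. The logarithmic term keeps all coordinates positive.

\begin{algorithm}[ht]
\caption{One step of Ref.M at $p\in\cP$ with rate $\lambda$}\label{alg:base}
\begin{algorithmic}[1]
\STATE Set $v_i=p_i(1-p_i)$ and $v=\sum_iv_i$.
\IF{$v<3$}
\STATE Play $U=\DR(p)$ and set $g_i=x_i\one\{i\in U\}/p_i$.
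\ELSE
\STATE For each arm $l$, set $p^{[l]}_l=1$ and $p^{[l]}_i=p_i-(1-p_l)v_i/(v-v_l)$ for $i\ne l$. Set $\bar p=\sum_l(v_l/v)\,p^{[l]}$.
\STATE With probability $1/2$, play $U=\DR(2p-\bar p)$ and set $g=0$.
\STATE Otherwise, draw $l$ with probability $v_l/v$, play $U=\DR(p^{[l]})$, and set $g_i=2(x_i-x_l)\one\{i\in U\}/p^{[l]}_i$.
\ENDIF
\STATE Set $V=\sum_ip_i^2(1+\xi-p_i)g_i^2$.
\STATE Replace $p$ by $p^+=\arg\max_{u\in\cP}\{\lambda\ip ug-D(u,p)\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:base}
Let $p,u\in\cP$ have positive entries, and let $\lambda\le1/8$. Algorithm~\ref{alg:base} is well defined and satisfies
\begin{gather}
\Ex\one_U=p,\qquad \Ex\ip{u-p}g=\ip{u-p}x,\qquad V\le32K,\qquad \Ex V\le4+8\rho(p),\label{eq:moments}\\
\lambda\ip{u-p}g\le D(u,p)-D(u,p^+)+4\lambda^2V.\label{eq:step}
\end{gather}
\end{theorem}
\begin{proof}See Appendix~\ref{app:base}.\end{proof}

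We apply \eqref{eq:step} to the smoothed comparator $u_t=(1-\frac1{KT})\one_{M_t}+\frac1{KT}p^\circ$. It satisfies
\begin{equation}\label{eq:smooth}
\sum_t|\ip{\one_{M_t}-u_t}{x_t}|\le1,\qquad D(u_t,p^\circ)=\Phi(u_t)-\Phi(p^\circ)\le K\ln(KT)+K\le KL.
\end{equation}

\begin{corollary}\label{cor:static}
Started at $p^\circ$ with $\lambda=\min\{1/64,\sqrt{KL/(T+E)}\}$, \textit{Ref.M} has expected regret $O(\sqrt{KL(T+E)}+KL)$ against every fixed $m$-set with shortfall at most $E$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:base}.\end{proof}

\section{Competing Against Switching Strategies of Any Shortfall}\label{sec:switch}
Corollary~\ref{cor:static} applies only to a learner started within the current segment. We therefore keep several copies of \textit{Ref.M}, called \emph{levels}. Low levels learn quickly, are rarely trained, and are often restarted. After a switch, each level covers the time until the next one restarts. Nothing covers level $0$ in this way, so it is watched by an auditor.

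\subsection{The Auditor}
If level $0$ overlooks $r$ valuable arms, then a random list of about $K/r$ arms contains one of them. Searching the list is $r$ times faster than searching all arms, which offsets the $r$ times larger regret per round. The auditor does this at every \emph{scale} $r\in\{1,2,4,\dots\}$ with $r<2m$. There are at most $L$ scales.

When the auditor is reset, it sets a meter to $0$. For each scale $r$, it draws a list $Q_r$ of $n_r=\lceil3KL/r\rceil$ independent uniform arms and gives each entry $e$ the weight $\omega_e=1$. An audit at scale $r$ of the level-$0$ vector $p$ has three steps.
\begin{enumerate}
\item Draw an entry $e$ of $Q_r$ with probability $\pi_e=\frac{\omega_e}{2\sum_{e'}\omega_{e'}}+\frac1{2n_r}$. Let $i$ be its arm.
\item Draw $U=\DR(p)$ and delete a uniform member to obtain $U'$. Play $U'\cup\{i\}$ if $i\notin U'$, and play $U$ otherwise. Compute
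\[
Y=\frac{\one\{p_i<1/2\}}{r}\int_0^{x_i}\min\big\{r,\,|\{l\in U':x_l<\theta\}|\big\}\,d\theta\in[0,1].
\]
\item Multiply $\omega_e$ by $1+Y/(2n_r\pi_e)$ and add $Y/n_r$ to the meter. Raise an \emph{alarm} if the meter is at least $\Lambda=2^{22}L$.
\end{enumerate}

\subsection{The Algorithm and Its Regret}
\textit{Ref.MS} passes through phases $J=0,1,\dots,L$ until the game ends. Phase $J$, shown in Algorithm~\ref{alg:main}, has levels $j=0,\dots,J$ and parameters
\[
\lambda_j=2^{-j-11},\qquad w_j=2^{j-J-4},\qquad \eps=\lambda_jw_j/K=2^{-J-15}/K.
\]
Note that $\eps$ is the same for all levels, $\sum_jw_j\le1/8$, and $\Lambda=L/\lambda_0^2$.

\begin{algorithm}[ht]
\caption{Phase $J$ of Ref.MS}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $p^j=p^\circ$, $W^j=1$, $C^j=0$ and $N_j=0$ for all $j$. Reset the auditor.
\FOR{each remaining round}
\STATE Set $q=\sum_jW^jp^j/\sum_jW^j$. Draw exactly one of the following round types.
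\STATE \quad\textit{Train $j$} (probability $w_j$): run Algorithm~\ref{alg:base} at $p^j$ with rate $\lambda_j$, and add $4\lambda_j^2V/K$ to $C^j$.
\STATE \quad\textit{Compare $j$} (probability $w_j$): play $U=\DR(\frac{p^j+q}2)$ and set $z=\frac{2\lambda_j}K\sum_{i\in U}\frac{p^j_i-q_i}{p^j_i+q_i}x_i$. Multiply $W^j$ by $1+z$, and add $z^2$ to $C^j$.
\STATE \quad\textit{Audit $r$} (probability $w_0/L$): audit $p^0$ at scale $r$.
\STATE \quad\textit{Exploit} (remaining probability): play $\DR(q)$.
\FOR{$j=0,\dots,J$}
\STATE Add $\eps\lambda_j$ to $C^j$.
\STATE Level $j$ \emph{expires} if (a) $C^j\ge L$, or (b) $W^j\ge e^{2L}$, or (c) $j=0$ and there is an alarm, or (d) $j\ge1$, level $j-1$ has just expired, and $N_{j-1}$ is now even.
\STATE If level $j$ expires, increase $N_j$ by one and set $C^j=0$. Otherwise, it is \emph{dismissed} if $W^j\le e^{-6L}$.
\STATE If it expires or is dismissed, set $p^j=p^\circ$ and $W^j=1$, and reset the auditor if $j=0$.
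\ENDFOR
\STATE If $J<L$ and $X:=\sum_jw_jN_j\ge SL^4$, end the phase.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A dismissal means that the mixture $q$ has gained enough over the level to pay for its restart, so only expiries need to be counted. The next theorem bounds the regret by their observable weighted count $X$, and bounds $X$ by the unknown shortfall.

\begin{theorem}\label{thm:phase}
Fix a strategy with at most $S$ segments and shortfall $E$, and condition on the history before phase $J$. The regret $R$ incurred in this phase and the final value of $X$ satisfy
\begin{align}
\Ex R&\le O\big(2^JK(L\,\Ex X+SL^5)\big),\label{eq:phaseR}\\
\Ex X&\le L/2+O\big(4^{-J}L(T+E)/K+2^{-J}SL^6\big).\label{eq:phaseX}
\end{align}
\end{theorem}
\begin{proof}See Appendices~\ref{app:audit} and~\ref{app:phase}.\end{proof}

\begin{theorem}\label{thm:main}
Given only $K$, $m$, $S$ and $T$, \textit{Ref.MS} guarantees
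\[
\Ex R(T)\le O\big(L^{7/2}\sqrt{SK(T+E)}+L^7SK\big)
\]
for every gain sequence and every strategy with at most $S$ segments, where $E$ is the shortfall of that strategy.
\end{theorem}
\begin{proof}See Appendix~\ref{app:phase}.\end{proof}

\begin{remark}
Since $E\le mT$ and $R(T)\le mT$, the expected regret is always $\tilde O(\sqrt{mSKT})$. The theorem improves on this in several natural cases. If the comparator is optimal in all but $n$ rounds, then $E\le mn$. If it becomes optimal in every round after each gain is changed by at most $\sigma$, then $E\le2\sigma mT$. If the gains of each round sum to at most $s$, then $E\le sT$.
\end{remark}

\subsection{The Lower Bound}
\begin{theorem}\label{thm:lower}
If $m\le K/2$ and $0\le E\le mT$, then
\[
\mathcal R^*(S,E)=\Omega\big(\min\{mT,\sqrt{SK(T+E)}+SK\}\big).
\]
For every $m<K$ and $T\ge SK$, we also have $\mathcal R^*(S,0)=\Omega(\sqrt{S(K-m)T})$.
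\end{theorem}
\begin{proof}
We give three random games of $n$ rounds, each with a fixed comparator. The second adapts the common-noise idea of \cite{gl}. The third is a version of the known bound \cite{abl,toprank}, included to cover the range we need.

\textit{Game 1: zero shortfall, $m\le K/2$.} Let $M$ be a uniform $m$-set and $x_t=\one_M$. In the first $\lceil K/(4m)\rceil$ rounds the learner tries at most $K/2$ distinct arms. By exchangeability, the expected number of these that lie in $M$ is at most $m/2$. Each of these rounds thus has expected regret at least $m/2$, and the total is at least $\min\{mn,K\}/8$.

\textit{Game 2: zero shortfall, $n\ge K$.} Let $m-1$ arms always pay $1$, and call the other $b=K-m+1$ arms \emph{low}. Let $\Delta=\frac18\sqrt{b/n}$, and draw independent uniform $\zeta_t\in[0,1]$. Under $P_0$, every low arm pays $\frac12\one\{\zeta_t\le\frac12\}$. Under $P_i$, the low arm $i$ instead pays $\frac12\one\{\zeta_t\le\frac12+\Delta\}$.

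Playing $c\ge2$ low arms in a round costs at least $(c-1)/2\ge c/4$. A round contributes at most $4\Delta^2$ to the divergence $\mathrm{KL}(P_0\|P_i)$ of the observations if $i$ is the only low arm played. It contributes $-\frac12\ln(1-2\Delta)\le2\Delta$ if $i$ is played with another low arm, and nothing if $i$ is not played. If $R_0$ is the expected regret under $P_0$, the divergences therefore average at most $(4\Delta^2n+8\Delta R_0)/b$.

Suppose $R_0\le\sqrt{bn}/16$. Then this average is at most $1/8$. By Pinsker's inequality, the expected number of rounds under $P_i$ in which $i$ is the only low arm played averages at most $n/b+n/4\le3n/4$. Every other round costs at least $\Delta/2$ in expectation, so the average regret under the $P_i$ is at least $\sqrt{bn}/64$. In either case, the equal mixture of $P_0$ and a uniform $P_i$ forces regret $\sqrt{bn}/128$.

\textit{Game 3: shortfall at most $mn$, $m\le K/2$, $n\ge K/m$.} Let $\Delta=\frac18\sqrt{K/(mn)}$. Each arm is special independently with probability $m/(8K)$. The gains are independent Bernoulli variables, with mean $\frac12+\Delta$ for special arms and $\frac12$ for the others. Let $\mu_1$ and $\mu_0$ be the expected number of plays of an arm given that it is and is not special, averaged over the arms.

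Pinsker's and Jensen's inequalities give $\mu_1\le\mu_0+n\Delta\sqrt{2\mu_0}$. One of $\mu_0,\mu_1$ is at most $mn/K$, so $\mu_1\le3n/4$. The number $N$ of special arms satisfies $\Ex\min\{m,N\}\ge\Ex[N-N(N-1)/m]\ge7m/64$. Against an $m$-set with $\min\{m,N\}$ special arms, the expected regret is thus at least $\Delta(7mn/64-m\mu_1/8)\ge\sqrt{mKn}/512$.

Now concatenate $S$ independent copies of one game, and pad with zero gains. If $T+E\le4SK$, use Game 1 with $n=\lfloor T/S\rfloor$. Otherwise, use Game 2 with $n=\lfloor T/S\rfloor$ when $T\ge E$, and Game 3 with $n=\lfloor E/(mS)\rfloor$ when $T<E$. This proves the first claim, and Game 2 proves the second.
\end{proof}

\section{Competing Against the Best Set of Every Round}\label{sec:zero}
When $E=0$, comparisons between arms are reliable enough to remove the logarithms from the leading term. Put $d=K-m$. We arrange the arms in $m$ \emph{slots}, which are played by default, and $d$ \emph{seats}. One position \emph{beats} another in a round if its arm has strictly larger gain. For each seat $u$, Algorithm~\ref{alg:swap} keeps a set $O_u$ of slots that have not been seen to beat it. These sets belong to the positions and stay in place when arms are exchanged.

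\begin{algorithm}[ht]
\caption{Swap.MSP with parameter $\gamma\le1/2$}\label{alg:swap}
\begin{algorithmic}[1]
\STATE Arrange the arms arbitrarily, and set every $O_u=[m]$.
\FOR{each round}
\STATE Draw a uniform seat $u$. Call the round \emph{paid} with probability $\gamma$.
\IF{the round is paid}
\STATE Draw a uniform slot $s'$, and play the slots with $u$ in place of $s'$.
\STATE If $O_u=\{s\}$, $s\ne s'$ and $u$ beats $s$, exchange the arms of $u$ and $s$.
\STATE If $u$ beat any played slot, \emph{reset} all sets $O_{u'}$ to $[m]$.
\ELSIF{$|O_u|\ge2$}
\STATE Draw distinct $s,s'\in O_u$ uniformly, and play the slots with $u$ in place of $s'$.
\STATE Remove from $O_u$ every played slot that beats $u$. If $u$ beats $s$, exchange their arms.
\ELSE
\STATE Play the slots.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:swap}
Suppose that $M_t$ is a best $m$-set in every round $t$ and that the strategy has at most $S$ segments. The pair $(x_t,M_t)$ may depend on the history before round $t$. Let $\delta\in(0,1)$, $S'=S+\ln(1/\delta)$ and $\gamma=\min\{1/2,\sqrt{S'd/T}\}$. With probability at least $1-\delta$, and also in expectation, \textit{Swap.MSP} satisfies
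\[
R(T)\le O\big(\sqrt{S'(K-m)T}+S'K^3\ln^2K\big).
\]
Consequently, $\mathcal R^*(S,0)=\Theta(\sqrt{S(K-m)T})$ for all $2\le m<K$ and $T\ge SK^6\ln^4K$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:swap}.\end{proof}

\section{Concluding Remarks}\label{sec:conc}
We determined, up to logarithms, the minimax tracking regret with multiple plays as a function of the shortfall of the comparator. The rate $\sqrt{mSKT}$ is needed when the comparator loses order $m$ per round to the best set. Against the best set of every round, the order in long games is $\sqrt{S(K-m)T}$, which does not grow with $m$.

Theorem~\ref{thm:main} holds in expectation, uses $S$, and assumes an oblivious adversary, since the auditor's lists must be independent of the gains. We have not optimized its constants or its powers of $L$, and we make no claim about practical performance.

\appendices
\section{}\label{app:base}
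\begin{proof}[\textbf{Proof of Theorem \ref{thm:base}}]
If $v<3$, then $\Ex\one_U=p$, $\Ex g=x$, $p_i|g_i|\le1$ and $\Ex V\le v+\xi m\le4$.

Let $v\ge3$. Since $v_l\le1/4$, we have $p_i-v_i/2\le p^{[l]}_i\le p_i$ for $i\ne l$, and the entries of $p^{[l]}$ sum to $m$. Thus $p^{[l]}\in\cP$ and $p^{[l]}\ge p/2$. Moreover, $|\bar p_i-p_i|\le v_i\le\min\{p_i,1-p_i\}$, so $2p-\bar p\in\cP$. Averaging the two branches gives $\Ex\one_U=p$.

The reference arm $l$ is played with probability one, so $g$ is observable. With $\bar x=\sum_lv_lx_l/v$, we have $\Ex g_i=x_i-\bar x$, and the shift cancels in $\ip{u-p}{\Ex g}$. Also, $p_i|g_i|\le4$ and $\Ex g_i^2\le\frac4{p_i}\sum_l\frac{v_l}v(x_i-x_l)^2$. By \eqref{eq:rho1},
\[
\Ex V\le4\xi m+\frac4v\sum_{i,l}v_iv_l(x_i-x_l)^2\le4+8\sum_iv_i(x_i-\bar x)^2\le4+8\sum_iv_i(x_i-\theta^*)^2\le4+8\rho(p).
\]
In both cases $p_i|g_i|\le4$, which gives $V\le32K$.

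The optimality condition for $p^+$ gives
\[
\lambda\ip{u-p}g\le D(u,p)-D(u,p^+)+\big[\lambda\ip{p^+-p}g-D(p^+,p)\big].
\]
We bound the bracket one coordinate at a time. If $p_i\le1/2$, keep only the logarithmic part of $D$ and maximize over $p_i^+$. With $c=\lambda p_ig_i\in[-\frac12,\frac12]$, the result is $-c-\ln(1-c)\le c^2$. If $p_i>1/2$, keep only the entropic part. With $c=\lambda g_i\in[-1,1]$, the result is at most $(1+\xi-p_i)(e^{-c}-1+c)\le(1+\xi-p_i)c^2$. Both bounds are at most $4\lambda^2p_i^2(1+\xi-p_i)g_i^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:static}}]
Write $\bar R=\Ex R(T)$, so that $\Ex\sum_t\rho_t(p_t)\le E+\bar R$. Summing \eqref{eq:step} and using \eqref{eq:moments} and \eqref{eq:smooth} gives $\bar R\le1+KL/\lambda+16\lambda T+32\lambda(E+\bar R)$. Since $32\lambda\le1/2$, the claim follows by rearranging.
\end{proof}

\section{}\label{app:audit}
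In this appendix and in the proof of Theorem~\ref{thm:phase}, we condition on the start of a phase, and sums over $t$ are restricted to that phase. A \emph{run} of a level is a maximal interval of rounds with no restart of that level between them. For a stopping time $\sigma$, the event $\{t\le\sigma\}$ is determined before round $t$. In the expectation of a sum up to $\sigma$, we may therefore replace each term by its conditional mean.

Here $p_t$ denotes the vector of level $0$, and $a_t,h_t$ are its functions in \eqref{eq:rho2}. Define
\[
f^r_t(i)=\one\{p_{t,i}<1/2\}\int_0^{x_{t,i}}\min\{r,a_t(\theta)\}\,d\theta.
\]

\begin{lemma}\label{lem:score}
Given the history and that round $t$ audits arm $i$ at scale $r$, the mean of $Y$ lies between $f^r_t(i)/(6r)$ and $f^r_t(i)/r$.
\end{lemma}
\begin{proof}
Fix $\theta$, and let $N=|\{l\in U':x_{t,l}<\theta\}|$. Its mean is $\mu=(1-1/m)a_t(\theta)\ge a_t(\theta)/2$. Jensen's inequality gives the upper bound. Distinct arms $l,l'$ both lie in $U'$ with probability at most $(1-2/m)p_{t,l}p_{t,l'}$, so $\Ex N^2\le\mu+\mu^2$. For $\mu>0$, the Cauchy--Schwarz inequality gives
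\[
\Ex\min\{r,N\}\ge\Ex\frac{rN}{r+N}\ge\frac{r\mu^2}{\Ex[N(r+N)]}\ge\frac{r\mu}{r+1+\mu}\ge\frac{\min\{r,\mu\}}3.
\]
Integrating over $\theta$ proves the lower bound.
\end{proof}

\begin{lemma}\label{lem:audit}
\textup{(i)} The expected number of alarms is at most $(8\eps\lambda_0/L)\,\Ex\sum_t\rho_t(p_t)$.

\textup{(ii)} There is a number $B=O(L^3/\eps)$ such that the following holds with probability at least $1-1/(KT)$. For every run $I$ of level $0$ and every scale $r$, fewer than $r$ arms satisfy $\sum_{t\in I}f^r_t(i)>B$.
\end{lemma}
\begin{proof}
Condition on the start of a run, before its lists are drawn. Let $\mathcal G$ consist of all future round types and all randomness used in rounds other than audits. The auditor affects the levels only through alarms, and the gains are fixed. So if alarms are ignored, $\mathcal G$ determines the vectors $p_t$ and the last round of the run. Call this the \emph{muted run}. The lists and the internal randomness of the audits are independent of $\mathcal G$. The true run is the muted run cut at the first alarm.

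(i) Condition on $\mathcal G$, and consider an audit at scale $r$ in round $t$ of the muted run. At most $2h_t(\theta)$ arms have $p_{t,i}<1/2$ and $x_{t,i}\ge\theta$. The list contains such an arm with probability at most $\min\{1,2n_rh_t(\theta)/K\}$. Since $2rn_r\ge K$, \eqref{eq:rho2} yields
\[
\Ex\max_{i\in Q_r}f^r_t(i)\le\int_0^1\min\{r,a_t(\theta)\}\min\Big\{1,\frac{2n_rh_t(\theta)}K\Big\}d\theta\le\frac{2rn_r}K\rho_t(p_t).
\]
By Lemma~\ref{lem:score}, the meter increases by at most $2\rho_t(p_t)/K$ in expectation. Let $H$ and $H'$ be the sums of $2\rho_t(p_t)/K$ over the audits of the muted run and of the true run, respectively.

If $H\le\Lambda/2$, an alarm has probability at most $H/\Lambda\le1/2$ by Markov's inequality, and hence $\Ex H'\ge H/2$. If $H>\Lambda/2$, consider the audit at which the partial sum first exceeds $\Lambda/2$. With probability at least $1/2$ there is no earlier alarm, and hence $\Ex H'\ge\Lambda/4$. In both cases, the run ends in an alarm with probability at most $4\Ex H'/\Lambda$. Now sum over runs. A round is an audit with probability at most $w_0$, and $8w_0/(K\Lambda)=8\eps\lambda_0/L$.

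(ii) Fix a scale $r$, and write $n=n_r$, so that $rn\le4KL$. An audit at this scale multiplies the total weight of the list by at most $1+Y/n$. Throughout the true run, therefore, $\ln\omega_e\le\ln n+\Lambda+1$ for every entry $e$.

Fix an entry $e$ with arm $i$. Let $1+\chi_t$ be the factor applied to $\omega_e$ in round $t$, so that $\chi_t\in[0,1]$. We now use the ordinary filtration, which includes the lists. Lemma~\ref{lem:score} gives
\[
\Ex_t\chi_t\ge\frac{w_0}L\cdot\frac1{2n}\cdot\frac{f^r_t(i)}{6r}\ge\frac{\eps f^r_t(i)}{48L^2}.
\]
Since $1/(1+\chi)\le1-\chi/2$ on $[0,1]$, the process $\exp(\frac12\sum_t\Ex_t\chi_t)/\omega_e$ is a supermartingale started at $1$. Except with probability $e^{-3L}$, it is at most $e^{3L}$ at the end of the true run $I$. In that case,
\begin{equation}\label{eq:listed}
\sum_{t\in I}f^r_t(i)\le B:=\frac{96L^2}\eps\big(3L+\ln(4KL)+\Lambda+1\big).
\end{equation}

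Consider the first round of the muted run, if there is one, at which $r$ arms have cumulative $f^r$ above $B$. These arms are determined by $\mathcal G$, so $Q_r$ misses all of them with probability at most $(1-r/K)^n\le e^{-3L}$. If $Q_r$ contains one of them and \eqref{eq:listed} holds for all entries, the true run ends before that round. A union bound over starting rounds, scales and entries bounds the failure probability by $TL(4KL+1)e^{-3L}\le1/(KT)$.
\end{proof}

The next lemma bounds the regret of level $0$ from an arbitrary round until its next restart. Comparator arms whose probability reaches $1/2$ are handled by mirror descent, and the others by the auditor.

\begin{lemma}\label{lem:stale}
Fix a round $t_0$ and an $m$-set $M$. Let $\sigma$ be a stopping time such that the possibly empty interval $[t_0,\sigma]$ lies in one run of level $0$. Then
\[
\eps\,\Ex\sum_{t=t_0}^\sigma\ip{\one_M-p_t}{x_t}\le O(L^5).
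\]
\end{lemma}
\begin{proof}
Fix $i_0\in M$. Let $A_t$ consist of the arms of $M\setminus\{i_0\}$ whose probability has been at least $1/2$ in some round of $[t_0,t]$. Put $G_t=M\setminus A_t$ and $k_t=|G_t|\ge1$. For $|A|<m$, define
\[
\Psi_A(p)=\min\{D(u,p):u\in\cP,\ u_i=1\text{ for all }i\in A\},
\]
and let $\bar u_t$ attain $\Psi_{A_t}(p_t)$. This vector is positive and is determined before round $t$. It satisfies
\begin{equation}\label{eq:below}
\bar u_{t,l}\le p_{t,l}\quad\text{for all }l\notin A_t.
\end{equation}
Indeed, its mass outside $A_t$ is at most that of $p_t$. If one coordinate outside $A_t$ exceeded that of $p_t$, another would fall below it, and moving mass between them would decrease $D$.

\textit{Step 1: regret against $\bar u_t$.} Suppose that an arm $i$ with $p_i\ge1/2$ is added to $A$, where $k=m-|A|\ge2$. Take the minimizer $u$ for $A$, raise $u_i$ to $1$, and multiply the other coordinates outside $A$ by $(k-1)/(k-u_i)\in[1-1/k,1]$. The result is feasible for $A\cup\{i\}$.

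The logarithmic part of $D$ is $\sum_l[u_l/p_l-1-\ln(u_l/p_l)]$, and it increases by at most $1+K\ln\frac k{k-1}$. The entropic part has partial derivatives of absolute value at most $\ln(K+1)\le L$, so it increases by at most $2L$. All additions together thus raise $\Psi$ by at most $K\ln m+m(1+2L)\le4KL$.

In a training round of level $0$, \eqref{eq:step} gives
\[
\lambda_0\ip{\bar u_t-p_t}g\le\Psi_{A_t}(p_t)-\Psi_{A_t}(p_t^+)+4\lambda_0^2V.
\]
In other rounds of the run, $p_t$ does not move. The counter $C^0$ grows by at most $1$ per round, so it never exceeds $2L$, and the last terms sum to at most $2KL$. Since $\Psi_\emptyset=0$ and $\Psi\ge0$, telescoping and taking expectations give
\begin{equation}\label{eq:face}
\eps\,\Ex\sum_{t=t_0}^\sigma\ip{\bar u_t-p_t}{x_t}\le6L.
\end{equation}

\textit{Step 2: the remaining arms.} Let $r_t$ be the scale with $r_t/2<k_t\le r_t$. The mass of $\bar u_t$ outside $A_t$ is $k_t$. By \eqref{eq:below},
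\begin{align}
\ip{\one_M-\bar u_t}{x_t}&=\frac1{k_t}\sum_{i\in G_t}\sum_{l\notin A_t}\bar u_{t,l}(x_{t,i}-x_{t,l})\notag\\
&\le\frac1{k_t}\sum_{i\in G_t}\int_0^{x_{t,i}}\min\{k_t,a_t(\theta)\}\,d\theta\le1+\frac2{r_t}\sum_{i\in G_t}f^{r_t}_t(i).\label{eq:rest}
\end{align}
The term $1$ covers $i_0$, and every other arm of $G_t$ has $p_{t,i}<1/2$. Since $C^0$ grows by at least $\eps\lambda_0$ per round, a run has at most $2L/(\eps\lambda_0)$ rounds. The terms $1$ therefore sum to $O(L/\eps)$.

Assume the event of Lemma~\ref{lem:audit}(ii), and let $I$ be the run in question. Fix a scale $r$ and an integer $1\le n\le r$, and let $r'$ be the scale with $n/2<r'\le n$. Since $f^r_t\le(r/r')f^{r'}_t$, the $n$th largest of the numbers $\sum_{t\in I}f^r_t(i)$ is at most $2rB/n$. The sets $G_t$ are nested, so those with $r_t=r$ all lie in one set of at most $r$ arms. Over these rounds, the last term of \eqref{eq:rest} thus sums to at most $\frac2r\sum_{n\le r}2rB/n=O(BL)$. All scales together contribute $O(BL^2)=O(L^5/\eps)$.

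Outside that event, the left side of \eqref{eq:rest} sums to at most $mT$, which contributes at most $1$ in expectation. Adding \eqref{eq:face} completes the proof.
\end{proof}

\section{}\label{app:phase}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:phase}}]
With $u_t$ as in \eqref{eq:smooth}, put
\[
R_q=\Ex\sum_t\ip{u_t-q_t}{x_t},\qquad R_j=\Ex\sum_t\ip{u_t-p^j_t}{x_t}.
\]
Let $y^j_t=(\lambda_j/K)\ip{u_t-p^j_t}g$ if round $t$ trains level $j$, and $y^j_t=0$ otherwise. Let $z^j_t=z$ if round $t$ compares level $j$, and $z^j_t=0$ otherwise. Then
\begin{equation}\label{eq:yz}
\Ex_ty^j_t=\eps\ip{u_t-p^j_t}{x_t},\qquad \Ex_tz^j_t=\eps\ip{p^j_t-q_t}{x_t}.
\end{equation}
Hence $\eps R_q=\Ex\sum_t(y^j_t+z^j_t)$ and $\eps(R_q+R_j)=\Ex\sum_t(2y^j_t+z^j_t)$ for every $j$.

\textit{Step 1: runs that start inside a segment.} In one run, at most $2L$ is added to $C^j$. Also, $|z^j_t|\le2\lambda_j$, so $\ln W^j$ stays in $[-6L-1,2L+1]$, and it lies in $[-6L,2L]$ at the start of a round. Since $\ln(1+z)\le z\le\ln(1+z)+z^2$ for $|z|\le1/2$,
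\begin{equation}\label{eq:zsum}
\Big|\sum_{t\in I}z^j_t\Big|\le11L\quad\text{for every interval $I$ within a run of level $j$.}
\end{equation}

Let $\kappa\in\{1,2\}$, and consider an initial part of a run that lies within one segment. By \eqref{eq:step} and \eqref{eq:smooth}, the sum of $\kappa y^j_t+z^j_t$ over it is at most $2L+2\cdot2L+\ln W^j$, where $W^j$ is the weight at its end, before any restart. This bound is at most $9L$, and it is at most $0$ if the part ends in a dismissal. Therefore, if an interval $I$ lies within a segment, begins with a new run of level $j$, and contains $n$ expiries of that level, then
\begin{equation}\label{eq:fresh}
\sum_{t\in I}(\kappa y^j_t+z^j_t)\le9L(n+1).
\end{equation}

\textit{Step 2: the beginning of a segment.} Let $t_0$ be the first round of a segment, or of the phase if that is later. Let $\sigma_j$ be the last round of the level-$j$ run that contains $t_0$, truncated at the end of the segment. If the phase ends before $t_0$, put $\sigma_j=t_0-1$. We claim that every stopping time $\sigma\le\sigma_j$ satisfies
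\begin{equation}\label{eq:induct}
\eps\,\Ex\sum_{t=t_0}^\sigma\ip{u_t-q_t}{x_t}\le F_0+27Lj,\qquad\text{where }F_0=O(L^5).
\end{equation}
For $j=0$, this follows from Lemma~\ref{lem:stale}, \eqref{eq:smooth}, \eqref{eq:yz} and \eqref{eq:zsum}. For $j\ge1$, apply the claim for $j-1$ to $\min\{\sigma,\sigma_{j-1}\}$. The remaining interval $(\sigma_{j-1},\sigma]$, if nonempty, begins with a new run of level $j-1$. It lies within one run of level $j$, so by rule (d) it contains at most two expiries of level $j-1$. By \eqref{eq:fresh} with $\kappa=1$, it contributes at most $27L$. This proves the claim.

Split each segment at $\sigma_j$. On the second part, use \eqref{eq:fresh}. On the first part, use \eqref{eq:induct}, together with $2y+z=2(y+z)-z$ and \eqref{eq:zsum}. Since $J\le L$, there is $F=O(L^5)$ such that, for every $j$,
\begin{equation}\label{eq:both}
\eps\max\{R_q,\ R_q+R_j\}\le9L\,\Ex N_j+SF.
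\end{equation}

\textit{Step 3: proof of \eqref{eq:phaseR}.} Let $\beta_j=3w_j/2$, with the total audit probability added when $j=0$. Then $\beta_j\le5w_j/2$ and $\beta:=\sum_j\beta_j\le1/4$. An audit changes at most one arm of $\DR(p^0_t)$. The conditional mean gain of round $t$ is thus at least $\ip{\sum_j\beta_jp^j_t+(1-\beta)q_t}{x_t}-w_0$. If $\tau$ is the length of the phase, then
\[
\Ex R\le1+(1-2\beta)R_q+\sum_j\beta_j(R_q+R_j)+w_0\Ex\tau.
\]
Apply \eqref{eq:both}, using level $J$ for $R_q$ and noting that $N_J\le16X$. The counter $C^0$ is cleared only at expiries, so $\tau\le2L(N_0+1)/(\eps\lambda_0)$. It follows that $\eps\,\Ex R\le O(L\,\Ex X+SF)$, which is \eqref{eq:phaseR}.

\textit{Step 4: proof of \eqref{eq:phaseX}.} In a comparison of level $j$, write $z=\lambda_jZ/K$. Then $Z=\sum_ic_i\one\{i\in U\}$ with $|c_i|\le2$. Split this sum according to the sign of $c_i$. Negative correlation within each part gives $\mathrm{Var}\,Z\le2\sum_ic_i^2\Pr[i\in U]\le8m$. The mean of $Z$ is $\rho_t(q_t)-\rho_t(p^j_t)$, so $\Ex Z^2\le m(8+\rho_t(p^j_t)+\rho_t(q_t))$. Together with \eqref{eq:moments}, this shows that the conditional mean of the amount added to $C^j$ in round $t$ is at most
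\[
33\eps\lambda_j\big(1+\rho_t(p^j_t)+\rho_t(q_t)\big).
\]
By \eqref{eq:smooth}, the expected sum over $t$ of the last factor is at most $3(T+E)+R_q+R_j$.

Each expiry by rule (a) uses up at least $L$ of the counter. Lemma~\ref{lem:audit}(i) covers rule (c), and rule (d) applies at most $N_{j-1}/2$ times. For rule (b), \eqref{eq:yz} and the definition of $q_t$ give $\Ex_t\sum_jW^j_tz^j_t=0$. The expected sum of the final weights of all runs therefore equals the expected number of runs, which is at most $(J+1)T\le e^{2L}$. So rule (b) applies at most once in expectation. With $N_{-1}=0$, we obtain
\[
\Ex N_j\le\tfrac12\Ex N_{j-1}+1+\frac{41\eps\lambda_j}L\big(3(T+E)+R_q+R_j\big).
\]

Put $\nu_j=w_j\Ex N_j$, $\nu_{-1}=0$ and $\Gamma=\eps K\big(3\eps(T+E)+SF\big)$. Multiplying by $w_j$ and inserting \eqref{eq:both} gives
\[
\nu_j\le\nu_{j-1}+w_j+369\lambda_j\nu_j+41\Gamma/L.
\]
We have $369\sum_j\lambda_j<1/2$ and $J+1\le2L$. Summing over levels gives $\max_j\nu_j\le\frac18+\frac12\max_j\nu_j+82\Gamma$. Hence $\Ex X=\sum_j\nu_j\le L/2+328L\Gamma$, which is \eqref{eq:phaseX}.
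\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
In a phase $J<L$, we have $X\le SL^4+1$. In phase $L$, \eqref{eq:phaseX} gives $\Ex X=O(SL^4)$, because $T+E\le KT$. By \eqref{eq:phaseR}, every phase $J$ that is reached has conditional expected regret at most $O(2^JSKL^5)$.

By \eqref{eq:phaseX}, there is an integer $J^*\ge0$ with
\[
2^{J^*}=O\Big(L^2+\sqrt{(T+E)/(SKL^3)}\Big)
\]
such that $\Ex X\le SL^4/4$ in every phase $J\ge J^*$. By Markov's inequality, such a phase is followed by another with conditional probability at most $1/4$. Phase $J$ is thus reached with probability at most $\min\{1,4^{J^*-J}\}$. Summing over $J$ gives $\Ex R(T)\le O(2^{J^*}SKL^5)$, as claimed.
\end{proof}

\section{}\label{app:swap}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:swap}}]
Condition on any history, and consider the rest of the current segment, whose set is $M$. Call a slot \emph{bad} if its arm is outside $M$, and a seat \emph{good} if its arm is in $M$. There are equally many of each, say $k$. An arm outside $M$ never beats an arm in $M$. Hence the sets of bad slots and good seats can only shrink. For the same reason, once a reset has occurred, $O_u$ contains every bad slot for every good seat $u$.

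Let $kr_t$ be the number of pairs in which a good seat beats a bad slot, with $r_t=0$ if $k=0$. The regret of playing the slots is $1/k$ times the sum of the gain differences over these pairs, so it is at most $r_t$. If any seat beats any slot, then $r_t\ge1$. To see this, take a threshold that separates the gains in $M$ from the others. Either the seat is strictly above it, so it is good and beats all bad slots, or the slot is strictly below it, so it is bad and loses to all good seats.

Write $H_n=\sum_{i\le n}1/i$. We bound $\Ex\sum_tr_t$ over three kinds of rounds.
\begin{itemize}
\item Up to the first reset, at least $r_t$ seats beat some slot, so a reset has probability at least $\gamma r_t/(2d)$. These rounds contribute at most $2d/\gamma$.
\item After it, suppose that $|O_u|\ge2$ for all good seats. Each of the $kr_t$ pairs is exchanged with probability at least $1/(2dm)$, so $H_k$ decreases by at least $r_t/(2dm)$ in expectation. These rounds contribute at most $2dmH_m$.
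\item In the remaining rounds, $k=1$ and the set $O_u$ of the good seat consists of the bad slot. The two are exchanged with probability at least $\gamma r_t/(2d)$. These rounds contribute at most $2d/\gamma$.
\end{itemize}
Thus $\Ex\sum_tr_t\le4d/\gamma+2dmH_m$. A reset has probability at most $\gamma r_t$, so the expected number of resets is at most $4d+dmH_m$.

In an unpaid round, playing $u$ in place of $s'$ loses at most $1$, and loses only if $s'$ beats $u$. Given $u$, this has probability $n/|O_u|$, where $n$ slots of $O_u$ beat $u$. Each of these slots is removed with probability at least $1/2$. So $\sum_uH_{|O_u|}$ decreases in expectation by at least half the probability of a loss. This potential lies in $[0,dH_m]$ and rises only at resets. The expected number of such losses is therefore at most $2dH_m(1+4d+dmH_m)$.

Let $c_t\le K$ be $r_t$ plus the indicator of such a loss. The regret of round $t$ is at most $c_t$, plus $1$ if the round is paid. We have shown that, from any history, the expected sum of $c_t$ over the rest of the segment is at most some $B=4d/\gamma+O(K^3\ln^2K)$, where we may take $B\ge K$. This gives $\Ex R(T)\le SB+\gamma T$.

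For the tail bound, divide the game into blocks. A block ends when its segment ends or when its sum of $c_t$ reaches $4B$, and in the latter case we call it \emph{full}. Each block has sum at most $5B$ and is full with conditional probability at most $1/4$. At most $S$ blocks are not full. The probability of $n$ or more full blocks is therefore at most $\binom{n+S}n4^{-n}\le2^{S-n}$. By a Chernoff bound, the number of paid rounds is $O(\gamma T+S')$ with probability at least $1-\delta/2$. Hence $R(T)\le O(S'B+\gamma T)$ with probability at least $1-\delta$.

Substituting $\gamma$ gives the stated bound. The final assertion follows by taking $\delta=1/2$ and applying Theorem~\ref{thm:lower}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{vural} N. M. Vural, H. Gokcesu, K. Gokcesu, and S. S. Kozat, ``Minimax optimal algorithms for adversarial bandit problem with multiple plays,'' \emph{IEEE Trans. Signal Process.}, 2019, arXiv:1911.11122.
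\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, 2002.
\bibitem{zhang} M. Zhang, ``Toward optimal switching regret for multi-armed bandits with oblivious adversary,'' arXiv:2609.13547, 2026.
\bibitem{uchiya} T. Uchiya, A. Nakamura, and M. Kudo, ``Algorithms for adversarial bandit problems with multiple plays,'' in \emph{ALT}, 2010.
\bibitem{kale} S. Kale, L. Reyzin, and R. E. Schapire, ``Non-stochastic bandit slate problems,'' in \emph{NIPS}, 2010.
\bibitem{abl} J.-Y. Audibert, S. Bubeck, and G. Lugosi, ``Regret in online combinatorial optimization,'' \emph{Math. Oper. Res.}, 2014.
\bibitem{zimmert} J. Zimmert, H. Luo, and C.-Y. Wei, ``Beating stochastic and adversarial semi-bandits optimally and simultaneously,'' in \emph{ICML}, 2019.
\bibitem{chen} B. Chen, J. Lee, C. Kim, and J. Honda, ``A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem,'' arXiv:2603.11764, 2026.
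\bibitem{toprank} T. Lattimore, B. Kveton, S. Li, and C. Szepesv\'ari, ``TopRank: A practical algorithm for online stochastic ranking,'' in \emph{NeurIPS}, 2018.
\bibitem{neu} G. Neu, ``First-order regret bounds for combinatorial semi-bandits,'' in \emph{COLT}, 2015.
\bibitem{weiluo} C.-Y. Wei and H. Luo, ``More adaptive algorithms for adversarial bandits,'' in \emph{COLT}, 2018.
\bibitem{lykouris} T. Lykouris, K. Sridharan, and \'E. Tardos, ``Small-loss bounds for online learning with partial information,'' in \emph{COLT}, 2018.
\bibitem{gl} S. Gerchinovitz and T. Lattimore, ``Refined lower bounds for adversarial bandits,'' in \emph{NIPS}, 2016.
\bibitem{thune} T. S. Thune and Y. Seldin, ``Adaptation to easy data in prediction with limited advice,'' in \emph{NeurIPS}, 2018.
\bibitem{daniely} A. Daniely, A. Gonen, and S. Shalev-Shwartz, ``Strongly adaptive online learning,'' in \emph{ICML}, 2015.
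\bibitem{master} C.-Y. Wei and H. Luo, ``Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach,'' in \emph{COLT}, 2021.
\bibitem{cms} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Mach. Learn.}, 2007.
\bibitem{gandhi} R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, ``Dependent rounding and its applications to approximation algorithms,'' \emph{J. ACM}, 2006.
\end{thebibliography}
\end{document}
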